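\documentclass[a4paper,12pt]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bL}{\bm{L}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\rt}{\mathrm{t}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\wbar}{\overline{w}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\per}{per}

\begin{document}

\title{\Large\bf
Spectral projections and a short proof of \\
the SDEs for eigenvector-overlaps of \\
the non-Hermitian matrix-valued Brownian motion}
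\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let the entries of an $N \times N$ matrix be independent complex Brownian
motions, started from a deterministic matrix with simple spectrum.
Esaki, Katori, and Yabuoku found the stochastic differential equations
(SDEs) for the eigenvector-overlaps of this process, computed their
quadratic variations, and showed that the equations do not depend on the
scaling of the eigenvectors.
We give a short and self-contained proof of these results, in which no
eigenvector is differentiated.
Each overlap is the Hilbert--Schmidt inner product of two spectral
projections, and each projection is a local martingale whose increment is
given by one residue.
The SDEs then follow from a single application of It\^o's product rule,
in a form which is scale-invariant from the start.
We also deduce the equations of the same authors for the regularized
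Fuglede--Kadison determinant, with non-zero regularization parameter,
from one identity for the second derivatives of $\log \det$.
\end{abstract}

\section{Introduction and Results}
\label{sec:introduction}

When the entries of a Hermitian matrix perform Brownian motions (BMs),
the eigenvalues solve a closed system of stochastic differential equations
(SDEs), the \textit{Dyson BM} \cite{Dys62}.
If the Hermitian constraint is removed, one obtains a dynamical version of
the \textit{complex Ginibre ensemble} \cite{Gin65}, and the equations for
the eigenvalues are no longer closed.
Their cross-variations are the \textit{eigenvector-overlaps} of Chalker
and Mehlig \cite{CM98}; see \cite{BD20,Burda14,GW18,Yab20}.
One therefore needs to know how the overlaps themselves move.
This question was answered by Esaki, Katori, and Yabuoku \cite{EKY},
through a long calculation with the right and the left eigenvectors.
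The purpose of this paper is to show that almost all of that calculation
is avoided if one works with the \textit{spectral projections}.

\subsection{The matrix-valued BM and its eigenvector-overlaps}
\label{sec:processes}

We follow the notation of \cite{EKY}.
Fix $N \geq 1$, and let $B^{\rm R}_{ab}$, $B^{\rm I}_{ab}$,
$1 \leq a, b \leq N$, be independent standard BMs with respect to a
filtration satisfying the usual conditions.
The \textit{non-Hermitian matrix-valued BM} $(M(t))_{t \geq 0}$ has the
entries
\[
M_{ab}(t) := M_{ab}(0)
+\frac{1}{\sqrt{2N}} \big( B^{\rm R}_{ab}(t)+i B^{\rm I}_{ab}(t) \big),
\]
where $M(0)$ is deterministic.
Cross-variations are taken to be complex bilinear, so that
\begin{equation}
\bra dM_{ab}, dM_{pq} \ket_t=0, \qquad
\bra dM_{ab}, d\overline{M_{pq}} \ket_t
=\delta_{ap} \delta_{bq} \frac{dt}{N}.
\label{eq:variation}
\end{equation}
From now on the time variable is usually omitted.

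Except where the contrary is stated, \textit{$M(0)$ has simple spectrum}.
Almost surely the spectrum then stays simple for all time
\cite{BD20,Yab20} (a proof is included in Section \ref{sec:collision}).
Thus any labeling of the initial eigenvalues extends uniquely to continuous
adapted processes $\Lambda_1, \dots, \Lambda_N$.
At each time choose right and left eigenvectors, written as columns, with
\[
M \bR_j=\Lambda_j \bR_j, \qquad
\bL_j^{\rt} M=\Lambda_j \bL_j^{\rt}, \qquad
\bL_j^{\rt} \bR_k=\delta_{jk}.
\]
Two such choices differ by a \textit{scale transformation}
\begin{equation}
\bR_j \to c_j \bR_j, \qquad \bL_j \to c_j^{-1} \bL_j,
\qquad c_j=c_j(t) \in \C^{\times}:=\C \setminus \{0\}.
\label{eq:scale}
\end{equation}
Let $S$ be the matrix with columns $\bR_j$, so that $S^{-1}$ has rows
$\bL_j^{\rt}$.
The Hermitian matrix $A:=S^{\dagger} S$ and its inverse have the entries
\begin{equation}
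A_{kj}=\bR_k^{\dagger} \bR_j, \qquad
A^{-1}_{jk}:=(A^{-1})_{jk}=\bL_j^{\rt} \, \overline{\bL_k}.
\label{eq:A}
\end{equation}

\begin{df}
\label{df:overlap}
The eigenvector-overlaps are the processes
$\cO_{jk}:=A^{-1}_{jk} A_{kj}$, $1 \leq j, k \leq N$.
\end{df}

\subsection{SDEs for overlaps and for spectral projections}
\label{sec:SDEs}

The following two statements are Theorems 1.2 and 1.3 of \cite{EKY}.

\begin{thm}
\label{thm:SDE}
Let $M(0)$ have simple spectrum.
For $1 \leq j, k \leq N$ and $t \geq 0$,
\begin{equation}
d\cO_{jk}=d\cM^{\cO}_{jk}
+\frac{2}{N} \sum_{\ell \neq j} \sum_{m \neq k}
\frac{\cO_{jk} \cO_{\ell m}+\cO_{\ell k} \cO_{jm}}
{(\Lambda_j-\Lambda_{\ell})(\overline{\Lambda_k}-\overline{\Lambda_m})}
\, dt,
\label{eq:SDE}
\end{equation}
where the local martingale $\cM^{\cO}_{jk}$ is given by
\begin{align}
d\cM^{\cO}_{jk}
&=\sum_{\ell \neq j}
\frac{A^{-1}_{jk} A_{k \ell} (S^{-1} dM \, S)_{\ell j}
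+A_{kj} A^{-1}_{\ell k} (S^{-1} dM \, S)_{j \ell}}
{\Lambda_j-\Lambda_{\ell}}
\nonumber\\
&\quad +\sum_{\ell \neq k}
\frac{A^{-1}_{jk} A_{\ell j} \overline{(S^{-1} dM \, S)_{\ell k}}
+A_{kj} A^{-1}_{j \ell} \overline{(S^{-1} dM \, S)_{k \ell}}}
{\overline{\Lambda_k}-\overline{\Lambda_{\ell}}}.
\label{eq:mar}
\end{align}
Moreover,
\begin{align}
\bra d\cO_{jk}, d\cO_{jk} \ket_t
&=\frac{2 \cO_{jk}}{N} \sum_{\ell \neq j} \sum_{m \neq k}
\frac{1}
{(\Lambda_j-\Lambda_{\ell})(\overline{\Lambda_k}-\overline{\Lambda_m})}
\nonumber\\
&\quad \times \per
\begin{pmatrix}
A_{k \ell} A_{mj} & A_{k \ell} A_{mj}+A_{kj} A_{m \ell} \\[2pt]
A^{-1}_{\ell k} A^{-1}_{jm}
& A^{-1}_{\ell k} A^{-1}_{jm}+A^{-1}_{jk} A^{-1}_{\ell m}
\end{pmatrix} dt,
\label{eq:var}
\end{align}
where $\per$ denotes the permanent.
\end{thm}

\begin{thm}
\label{thm:invariance}
Under the same assumption, the coefficients in
\eqref{eq:SDE}--\eqref{eq:var} are unchanged by every scale transformation
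\eqref{eq:scale}.
Hence all choices of eigenvectors lead to one and the same system of SDEs.
\end{thm}

\noindent
(See Sections \ref{sec:proof_SDE} and \ref{sec:proof_invariance}
for the proofs.)

We read \eqref{eq:mar} as a linear form in the increments $dM_{ab}$ and
$d\overline{M_{ab}}$.
Its coefficients will turn out to be continuous and adapted however the
eigenvectors are chosen, so no regularity in $t$ is required of $S$ or of
$c_j$.

For our proof, we introduce the \textit{spectral projections} and the
\textit{reduced resolvents},
\begin{equation}
P_j:=\bR_j \bL_j^{\rt}, \qquad
Q_j:=\sum_{\ell \neq j} \frac{P_{\ell}}{\Lambda_j-\Lambda_{\ell}},
\qquad 1 \leq j \leq N.
\label{eq:PQ}
\end{equation}
With the Hilbert--Schmidt inner product $(X, Y):=\Tr(X Y^{\dagger})$,
\eqref{eq:A} gives
\begin{equation}
\cO_{jk}=(P_j, P_k).
\label{eq:Gram}
\end{equation}
So it is enough to know how the projections move.

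\begin{prop}
\label{prop:P}
Let $M(0)$ have simple spectrum.
Each $P_j$ is a continuous matrix-valued local martingale, and
\begin{equation}
dP_j=Q_j \, dM \, P_j+P_j \, dM \, Q_j, \qquad t \geq 0.
\label{eq:dP}
\end{equation}
\end{prop}

\noindent
(The derivation is in Section \ref{sec:derivation}.)

The proof in \cite[Sections 3 and 4.1]{EKY}, which is the only earlier
proof of Theorem \ref{thm:SDE} known to us, starts from It\^o's formula for
the diagonalization of $M$.
It obtains in turn the equations for the eigenvalues, $S$, $S^{-1}$, $A$,
and $A^{-1}$.
The last four contain the increments $(S^{-1} dS)_{jj}$, which depend on
the scaling, and these are carried along until they and their
cross-variations cancel in $d\cO_{jk}$.
Grela and Warcho{\l} \cite{GW18} had derived the equation for $S$ under the
constraint that these increments vanish.
Here the five equations are replaced by \eqref{eq:dP}.
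No scaling has to be fixed, and there are no terms to be canceled.

\begin{rem}
The ingredients are known.
The first-order variation of a spectral projection is classical
\cite[Chapter II]{Kato80}; see also \cite{GLO20}.
The identity \eqref{eq:Gram} underlies the two-resolvent method of
\cite{CM98}.
The observation that holomorphic functions of $M$ have no drift is used in
\cite[Section 1.2 and Remark 3]{EKY}.
Fyodorov \cite[Section 7]{Fyo26} uses holomorphy and spectral projections
to express the martingale part of an \textit{eigenvalue} and its quadratic
variation, for complex self-dual matrices.
What we add is to treat the projections themselves as local martingales
and to read off Theorems \ref{thm:SDE} and \ref{thm:invariance} from
\eqref{eq:Gram}.
\end{rem}

\subsection{SPDEs for the regularized Fuglede--Kadison determinant}
\label{sec:FK}

The paper \cite{EKY} has a second main result, its Theorem 1.6, which is
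independent of the first. We prove it as well.
For an $N \times N$ matrix $\sm$ and $(z, w) \in \C \times \C^{\times}$, put
\begin{equation}
\sh:=(\sm-zI)^{\dagger}(\sm-zI)+|w|^2 I, \qquad f:=\log \det \sh.
\label{eq:f}
\end{equation}
Substituting $\sm=M(t)$, we obtain the \textit{regularized
Fuglede--Kadison determinant} $\Delta:=e^{f/2}$, its square $\Delta^2=e^f$,
and the logarithmic field $\Psi:=f/(2N)$.
They obey the following stochastic partial differential equations (SPDEs),
in which $\nabla_w^2:=4 \partial_w \partial_{\wbar}$.

\begin{thm}
\label{thm:SPDE}
Let $M(0)$ be any deterministic matrix.
For $(z, w) \in \C \times \C^{\times}$ and $t \geq 0$,
\begin{align}
d\Psi &= d\cM^{\Psi}+2 |\partial_w \Psi|^2 dt,
\label{eq:Psi} \\
d\Delta &= N \Delta \, d\cM^{\Psi}
+\frac{1}{2N} \Big\{ \partial_w \partial_{\wbar} \Delta
+\frac{3}{\Delta} |\partial_w \Delta|^2 \Big\} dt,
\label{eq:Delta} \\
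d(\Delta^2) &= 2N \Delta^2 \, d\cM^{\Psi}
+\frac{1}{4N} \nabla_w^2 (\Delta^2) \, dt,
\label{eq:Delta2}
\end{align}
where the local martingale $\cM^{\Psi}$ satisfies
\begin{align}
&d\cM^{\Psi}=\frac{1}{2N} \Big\{
\Tr \big[ \sh^{-1} (M-zI)^{\dagger} dM \big]
+\Tr \big[ (M-zI) \sh^{-1} dM^{\dagger} \big] \Big\},
\label{eq:MPsi} \\
&\bra d\cM^{\Psi}, d\cM^{\Psi} \ket_t
=\frac{1}{4N^2} \nabla_w^2 \Psi \, dt.
\label{eq:varPsi}
\end{align}
\end{thm}

\noindent
(See Section \ref{sec:proof_SPDE} for the proof.)

The original proof of this theorem is already short, once the derivative
formulas listed in \cite[Lemma 2.4]{EKY} are granted, and our gain is
smaller here. We obtain the drift and the quadratic variation by summing a
single identity in two ways.
The drift in \eqref{eq:Delta2} appears earlier in \cite[Section IV]{GW18}
and, in averaged form, in \cite{Burda14}.
We do not treat the limit $w \to 0$, which is the subject of separate
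statements in \cite{EKY}.

Section \ref{sec:preliminaries} contains the facts about deterministic
matrices that we need.
Proposition \ref{prop:P} is proved in Section \ref{sec:projection}, and the
three theorems in Section \ref{sec:proofs}.
Sections \ref{sec:logdet} and \ref{sec:proof_SPDE} concern only Theorem
\ref{thm:SPDE}.
Two further directions are mentioned in Section \ref{sec:future}.

\section{Preliminaries}
\label{sec:preliminaries}

In this section $\sm=(m_{ab})$ is a deterministic matrix.
When its spectrum is simple, we use the symbols
$\Lambda_j, S, A, P_j, Q_j$ for its spectral data.

\subsection{Products of spectral projections}
\label{sec:products}

Since $S^{-1} P_j S$ is the $j$-th diagonal matrix unit, we have
\begin{equation}
P_j=\prod_{\ell \neq j}
\frac{\sm-\Lambda_{\ell} I}{\Lambda_j-\Lambda_{\ell}},
\qquad
(\zeta I-\sm)^{-1}=\sum_{\ell=1}^N \frac{P_{\ell}}{\zeta-\Lambda_{\ell}}.
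\label{eq:Lagrange}
\end{equation}
In a product where factors $P_j=\bR_j \bL_j^{\rt}$ alternate with factors
$P_k^{\dagger}=\overline{\bL_k} \bR_k^{\dagger}$, neighboring vectors
contract to the scalars \eqref{eq:A}.
Hence, for any matrix $H$ and any indices,
\begin{align}
\Tr (P_j P_k^{\dagger} P_{\ell} H)
&=A^{-1}_{jk} A_{k \ell} (S^{-1} H S)_{\ell j},
\label{eq:three} \\
\Tr (P_{j_1} P_{k_1}^{\dagger} \cdots P_{j_n} P_{k_n}^{\dagger})
&=A^{-1}_{j_1 k_1} A_{k_1 j_2} \cdots A^{-1}_{j_n k_n} A_{k_n j_1}.
\label{eq:cycle}
\end{align}

\subsection{Derivative of a spectral projection}
\label{sec:derivative}

For an open disk $D \subset \C$, let $\cU_D$ be the set of matrices with
simple spectrum which have exactly one eigenvalue in $D$ and none on
$\partial D$. It is open, by continuity of the spectrum.
For $\sm \in \cU_D$, let $\Lambda_j$ be the eigenvalue in $D$ and put
$\Pi_D(\sm):=P_j$.
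We recall the following classical fact \cite{GLO20,Kato80} with its proof.

\begin{lem}
\label{lem:derivative}
The map $\Pi_D$ is holomorphic on $\cU_D$, and its derivative at $\sm$ in
the direction $H$ is $Q_j H P_j+P_j H Q_j$.
\end{lem}

\begin{proof}
By \eqref{eq:Lagrange}, the only pole of $G(\zeta):=(\zeta I-\sm)^{-1}$ in
$\overline{D}$ is $\Lambda_j$, and near it
\begin{equation}
G(\zeta)=\frac{P_j}{\zeta-\Lambda_j}+Q_j+{\rm O}(|\zeta-\Lambda_j|).
\label{eq:Laurent}
\end{equation}
Thus $\Pi_D(\sm)=(2 \pi i)^{-1} \oint_{\partial D} G(\zeta) d\zeta$.
This integral is holomorphic in $\sm \in \cU_D$, and its derivative in the
direction $H$ is
$(2 \pi i)^{-1} \oint_{\partial D} G(\zeta) H G(\zeta) d\zeta$.
By \eqref{eq:Laurent}, the residue of $GHG$ at $\Lambda_j$ is
$Q_j H P_j+P_j H Q_j$.
\end{proof}

\subsection{Second derivatives of the logarithmic determinant}
\label{sec:logdet}

\begin{lem}
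\label{lem:logdet}
For every $\sm$ and $(z, w) \in \C \times \C^{\times}$, the function $f$ in
\eqref{eq:f} satisfies
\[
\sum_{a, b}
\frac{\partial^2 f}{\partial m_{ab} \, \partial \overline{m_{ab}}}
=\left| \frac{\partial f}{\partial w} \right|^2,
\qquad
\frac{\partial^2 f}{\partial w \, \partial \wbar}
=\sum_{a, b} \left| \frac{\partial f}{\partial m_{ab}} \right|^2.
\]
\end{lem}

\begin{proof}
We use the block matrix familiar from \cite{Burda14,JNNPZ99},
\[
K:=\begin{pmatrix} wI & -(\sm-zI)^{\dagger} \\ \sm-zI & \wbar I
\end{pmatrix},
\qquad \det K=\det \sh>0.
\]
Near $K$, the principal branch $F:=\log \det$ is a holomorphic function of
$(2N)^2$ independent entries, and $f=F(K)$.
Denote the partial derivatives of $F$ by subscripts.
Then $F_{pq}=(K^{-1})_{qp}$, and differentiation of the inverse gives
\begin{equation}
F_{pq, rs}=-F_{ps} F_{rq}.
\label{eq:swap}
\end{equation}
Write $a':=a+N$.
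By the chain rule, the derivatives with respect to $m_{ab}$,
$\overline{m_{ab}}$, $w$, and $\wbar$ act on $F$ as
$\partial_{a'b}$, $-\partial_{ba'}$, $\sum_b \partial_{bb}$, and
$\sum_a \partial_{a'a'}$, where $1 \leq a, b \leq N$.
Since $f$ is real, the two assertions are the sums over $a$ and $b$ of
\[
-F_{a'b, ba'}=F_{a'a'} F_{bb}
\qquad \text{and} \qquad
F_{a'a', bb}=-F_{a'b} F_{ba'}.
\]
Both are cases of \eqref{eq:swap}.
\end{proof}

\section{SDEs for the spectral-projection processes}
\label{sec:projection}

\subsection{Rules of It\^o calculus}
\label{sec:Ito}

Let $g$ be smooth on an open set of matrices.
As long as $M$ stays in this set, It\^o's formula and \eqref{eq:variation}
give
\begin{equation}
dg(M)=\sum_{a, b} \left(
\frac{\partial g}{\partial m_{ab}} dM_{ab}
+\frac{\partial g}{\partial \overline{m_{ab}}} d\overline{M_{ab}}
+\frac{1}{N}
\frac{\partial^2 g}{\partial m_{ab} \, \partial \overline{m_{ab}}} dt
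\right).
\label{eq:Ito}
\end{equation}
If $g$ is holomorphic, only the first of the three terms is present.
For continuous adapted matrix-valued processes $X, X', Y, Y'$, writing out
the entries and using \eqref{eq:variation} gives
\begin{align}
\big\bra \Tr(X \, dM), \overline{\Tr(X' \, dM)} \big\ket_t
&=\frac{1}{N} (X, X') \, dt,
\label{eq:rule1} \\
\sum_{a, b} \big\bra (X \, dM \, Y)_{ab},
\overline{(X' \, dM \, Y')_{ab}} \big\ket_t
&=\frac{1}{N} (X, X') (Y, Y') \, dt.
\label{eq:rule2}
\end{align}
Without the complex conjugation, both cross-variations vanish.

\subsection{Absence of collisions}
\label{sec:collision}

The following argument is a variant of that in \cite{Yab20}.
The discriminant $V:=\prod_{j<k} (\Lambda_j-\Lambda_k)^2$ does not depend on
the labeling and is a polynomial in the entries of $M$.
By \eqref{eq:Ito} and \eqref{eq:variation}, it is a continuous local
martingale with $\bra dV, dV \ket_t=0$.
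Every such process is a time-changed planar BM, possibly on an enlarged
probability space, and a planar BM started away from $0$ almost surely
never hits $0$ \cite[Chapter V, Section 2]{RY99}.
Since $V(0) \neq 0$, the spectrum of $M(t)$ is simple for all $t \geq 0$,
almost surely.

\subsection{Derivation of \eqref{eq:dP}}
\label{sec:derivation}

By \eqref{eq:Lagrange} and \eqref{eq:PQ}, the processes $P_j$ and $Q_j$ are
continuous and adapted. So
\[
Z(t):=P_j(t)-\int_0^t (Q_j \, dM \, P_j+P_j \, dM \, Q_j)
\]
is well defined, and we must show that it is constant.
Take a rational $r \geq 0$ and a disk $D$ with rational center and radius,
and put
\[
\tau:=\inf \{ t \geq r : (M(t), \Lambda_j(t)) \notin \cU_D \times D \}.
\]
On $[r, \tau)$ we have $P_j=\Pi_D(M)$, so $Z$ is almost surely constant
there by Lemma \ref{lem:derivative} and \eqref{eq:Ito}.
There are countably many pairs $(r, D)$.
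Since the paths are continuous and the spectrum is simple, each
$t \geq 0$ has one of the intervals $[r, \tau)$ as a neighborhood in
$[0, \infty)$.
Thus $Z$ is almost surely locally constant, and hence constant.
This proves Proposition \ref{prop:P}. \qed

\begin{rem}
We use disks because, for $N \geq 2$, the eigenvalues can be labeled
holomorphically only locally. For example, the eigenvalues $\pm \sqrt{u}$ of
$\left(\begin{smallmatrix} 0 & 1 \\ u & 0 \end{smallmatrix}\right)$
are exchanged when $u$ goes around the origin.
\end{rem}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:SDE}}
\label{sec:proof_SDE}

It\^o's product rule for \eqref{eq:Gram} reads
\[
d\cO_{jk}=(dP_j, P_k)+\overline{(dP_k, P_j)}
+\sum_{a, b} \big\bra (dP_j)_{ab}, \overline{(dP_k)_{ab}} \big\ket_t.
\]
Insert \eqref{eq:dP}. By cyclicity of the trace,
$(dP_j, P_k)=\Tr(C_{jk} \, dM)$ with
\[
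C_{jk}:=P_j P_k^{\dagger} Q_j+Q_j P_k^{\dagger} P_j.
\]
By \eqref{eq:rule2}, the cross-variation consists of four terms, which are
equal in pairs. Therefore
\begin{equation}
\begin{split}
d\cO_{jk}&=\Tr(C_{jk} \, dM)+\overline{\Tr(C_{kj} \, dM)} \\
&\quad +\frac{2}{N} \big\{ (P_j, P_k)(Q_j, Q_k)
+(Q_j, P_k)(P_j, Q_k) \big\} dt,
\end{split}
\label{eq:compact}
\end{equation}
and then \eqref{eq:rule1} gives
\begin{equation}
\bra d\cO_{jk}, d\cO_{jk} \ket_t=\frac{2}{N} (C_{jk}, C_{kj}) \, dt.
\label{eq:compact_var}
\end{equation}
These two formulas are the theorem. To see this, we substitute the sums
\eqref{eq:PQ} for $Q_j$ and $Q_k$.

\medskip
\noindent (i) \textit{The drift.}
By \eqref{eq:Gram}, the second line of \eqref{eq:compact} becomes the drift
in \eqref{eq:SDE}.

\medskip
\noindent (ii) \textit{The local martingale.}
By \eqref{eq:three}, $\Tr(C_{jk} \, dM)$ is the first sum in
\eqref{eq:mar}.
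Exchanging $j$ and $k$ and taking the complex conjugate gives the second
sum, because $A$ and $A^{-1}$ are Hermitian.

\medskip
\noindent (iii) \textit{The quadratic variation.}
In $(C_{jk}, C_{kj})$, the term with the denominator
$(\Lambda_j-\Lambda_{\ell})(\overline{\Lambda_k}-\overline{\Lambda_m})$
has, by \eqref{eq:cycle}, the numerator
\begin{align*}
&\Tr \big[
(P_j P_k^{\dagger} P_{\ell}+P_{\ell} P_k^{\dagger} P_j)
(P_m^{\dagger} P_j P_k^{\dagger}+P_k^{\dagger} P_j P_m^{\dagger}) \big] \\
&\quad =A^{-1}_{jk} A_{kj} \big\{
A_{k \ell} A_{mj} A^{-1}_{jk} A^{-1}_{\ell m}
+A_{k \ell} A_{mj} A^{-1}_{\ell k} A^{-1}_{jm} \\
&\hspace{30mm}
+A^{-1}_{\ell k} A^{-1}_{jm} A_{k \ell} A_{mj}
+A^{-1}_{\ell k} A^{-1}_{jm} A_{kj} A_{m \ell} \big\}.
\end{align*}
Here the four terms are listed in the order in which the product expands.
The prefactor is $\cO_{jk}$, and the expression in braces is the permanent
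in \eqref{eq:var}. \qed

\subsection{Proof of Theorem \ref{thm:invariance}}
\label{sec:proof_invariance}

Steps (i)--(iii) are algebraic identities at a fixed time, valid for every
choice of eigenvectors.
They identify the coefficients in \eqref{eq:SDE}--\eqref{eq:var} with those
in \eqref{eq:compact} and \eqref{eq:compact_var}.
The latter involve only the eigenvalues and the projections
$P_j=\bR_j \bL_j^{\rt}$, which \eqref{eq:scale} leaves fixed. \qed

\begin{rem}
The eigenvalue SDEs of \cite{BD20,GW18}, which form the other half of the
coupled system in \cite{EKY}, were not used above. They also follow from
\eqref{eq:dP}.
Apply the product rule to $\Lambda_j=\Tr(M P_j)$.
There is no cross-variation by \eqref{eq:variation}, and
$\Tr(M \, dP_j)=0$ because $P_j M Q_j=Q_j M P_j=0$.
Hence $d\Lambda_j=\Tr(P_j \, dM)=(S^{-1} dM \, S)_{jj}$, and
\eqref{eq:variation} and \eqref{eq:rule1} give
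\[
\bra d\Lambda_j, d\Lambda_k \ket_t=0, \qquad
\bra d\Lambda_j, d\overline{\Lambda_k} \ket_t=\frac{\cO_{jk}}{N} dt.
\]
The remaining cross-variations of the coupled system are obtained from
\eqref{eq:compact} in the same way:
\[
\bra d\Lambda_p, d\cO_{jk} \ket_t=\frac{(P_p, C_{kj})}{N} dt,
\qquad
\bra d\cO_{jk}, d\cO_{pq} \ket_t
=\frac{(C_{jk}, C_{qp})+(C_{pq}, C_{kj})}{N} dt.
\]
\end{rem}

\begin{rem}
If $M(0)$ has a multiple eigenvalue, as in the Ginibre case $M(0)=0$ with
$N \geq 2$, then $M(0)$ does not determine the overlaps.
For each $\varepsilon>0$, however, $M(\varepsilon)$ has a density, so its
spectrum is almost surely simple.
By the Markov property, Theorems \ref{thm:SDE} and \ref{thm:invariance}
hold on $[\varepsilon, \infty)$, with the eigenvalues labeled at time
$\varepsilon$.
\end{rem}

\subsection{Proof of Theorem \ref{thm:SPDE}}
\label{sec:proof_SPDE}

Since $w \neq 0$, the function $f$ is smooth at every $\sm$.
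Its first differential is $\Tr(\sh^{-1} d\sh)$, where
$d\sh=(\sm-zI)^{\dagger} d\sm+d\sm^{\dagger} (\sm-zI)$.
So the local martingale part of $\Psi=f/(2N)$ is \eqref{eq:MPsi}.
By \eqref{eq:Ito}, \eqref{eq:variation}, and Lemma \ref{lem:logdet},
\[
df=2N d\cM^{\Psi}+\frac{1}{N} |\partial_w f|^2 dt,
\qquad
\bra df, df \ket_t=\frac{2}{N} \partial_w \partial_{\wbar} f \, dt.
\]
These are \eqref{eq:Psi} and \eqref{eq:varPsi}.
Now let $Y:=e^{\alpha f}$ with $\alpha>0$. Then
$\partial_w Y=\alpha Y \partial_w f$ and
$\partial_w \partial_{\wbar} Y
=Y(\alpha \, \partial_w \partial_{\wbar} f+\alpha^2 |\partial_w f|^2)$,
so It\^o's formula gives
\begin{align*}
dY-2N \alpha Y d\cM^{\Psi}
&=\frac{Y}{N} \big\{ \alpha |\partial_w f|^2
+\alpha^2 \partial_w \partial_{\wbar} f \big\} dt \\
&=\frac{1}{N} \Big\{ \alpha \, \partial_w \partial_{\wbar} Y
+\Big( \frac{1}{\alpha}-\alpha \Big) \frac{|\partial_w Y|^2}{Y} \Big\} dt.
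\end{align*}
The cases $\alpha=1/2$ and $\alpha=1$ are \eqref{eq:Delta} and
\eqref{eq:Delta2}. \qed

\section{Future Problems}
\label{sec:future}

We close with two directions in which spectral projections may be useful.

\begin{description}
\item{(1)} \,
Katori \cite{Kat26} reports that overlaps of higher order are needed to
close the system of SDEs.
The traces \eqref{eq:cycle} form a natural family of such quantities.
For $n=2$ they are the generalized overlaps $\cO_{jk \ell m}$ of
\cite{EKY}, and for every $n$ their differentials are determined by
\eqref{eq:dP} and the product rule.
It would be interesting to understand this hierarchy as $N \to \infty$.

\item{(2)} \,
In \cite[Section 5]{EKY} the corresponding equations are asked for in the
real, the quaternion, and the elliptic \cite{Yab20} cases.
There the first relation in \eqref{eq:variation} fails, and the second
derivative of $\Pi_D$ enters It\^o's formula.
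This derivative is again a residue, now of a product of three resolvents.
We have not carried out the resulting calculation.
\end{description}

\end{document}
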